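# A Fourth-Root Law for Zero-Delay Estimation of Unstable Scalar Gauss–Markov Processes without Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how closely the nonanticipative rate distortion bound can be approached when the feedback link of its standard {encoder, channel, decoder} realization is removed. The source is a scalar Gauss–Markov process with constant innovation variance and bounded, uniformly unstable, time-varying gains. It is sent over an additive white Gaussian noise channel, one channel use per sample, at a large signal-to-noise ratio $P$. For horizons of at least $P^{1/4}$ samples, we show that the least mean square error of a zero-delay code without feedback exceeds the bound by the factor $1+\Theta(P^{-1/4})$. More generally, with horizon $n$ and feedback delay $d$, both at least a large constant times $\log P$, the factor is $1+\Theta((m/P)^{1/3})$, where $m=\min\{n,d,P^{1/4}\}$. The lower bound covers all nonlinear and randomized codes, and follows from an isoperimetric inequality for causal decoders.

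**Key words.** Nonanticipative rate distortion function, zero-delay joint source-channel coding, unstable processes, feedback, universal lower bound.

## 1. Introduction

The Nonanticipative Rate Distortion Function (NRDF) goes back to Gorbunov and Pinsker [1]. Equating it with the capacity of a channel gives a lower bound on the Mean Square Error (MSE) of any causal estimator fed through that channel. For a scalar Gauss–Markov source and an Additive White Gaussian Noise (AWGN) channel with feedback, the bound is attained in steady state by transmitting the innovation of the receiver's Kalman filter [2]. Stavrou, Charalambous, Charalambous and Loyka [3] made this construction the basis of a finite-horizon estimation theory for time-varying sources, stable or not. The exact evaluation of the Gaussian NRDF is treated in [4, 5], and recent results on linear codes for unstable sources with feedback appear in [6].

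As noted in Section 5.2 of the arXiv version of [3], the capacity of the channel is the same with or without feedback. The lower bound is therefore also the same. The encoder that attains it, however, needs each channel output before its next transmission.

Much less is known when that link is absent. Gastpar, Rimoldi and Vetterli [7] give the conditions under which a source and a channel are exactly matched. Gattami [8] studies linear zero-delay codes without feedback, and points to feedback as necessary for tracking an unstable source over a long horizon. Kochman and Zamir [9] attain Shannon's bound for stationary Gaussian sources by modulo-lattice modulation, which requires lattices of growing dimension and hence delay.

### 1.1. Problem Statement

We ask how much of the performance of the realization in [3] survives when feedback is late or missing.

**Problem 1.** *(Estimation with delayed or no feedback)* We are given

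(a) the source
$$X_t=a_tX_{t-1}+W_t,\qquad X_0=0,\qquad 1<\alpha\le |a_t|\le\bar\alpha,\qquad t=1,\dots,n, \tag{1.1}$$
where the gains $a_t$ are known and the $W_t$ are independent $N(0,1)$;

(b) an AWGN channel of average signal-to-noise ratio $P$, normalized as
$$Z_t=U_t+\varepsilon V_t,\qquad \frac1n\sum_{t=1}^n\mathbb E Z_t^2\le1,\qquad \varepsilon=(1+P)^{-1/2}, \tag{1.2}$$
where the $V_t$ are independent $N(0,1)$ and independent of the source;

(c) a feedback delay $d\in\{1,2,\dots,\infty\}$.

A code consists of measurable maps $U_t=f_t(X^t,Z^{t-d},\Theta)$ and $Y_t=y_t(Z^t,\Theta)$, where the shared randomness $\Theta$ is independent of source and noise. We wish to determine
$$D_{n,d}(P)=\inf\ \frac1n\sum_{t=1}^n\mathbb E(X_t-Y_t)^2 .$$

The realization in [3] has $d=1$. The case $d=\infty$ means no feedback.

### 1.2. Relation between Anytime Coding and Estimation using NRDF

Without feedback, the encoder does not learn of the receiver's mistakes, and an unstable source amplifies them exponentially. Sahai and Mitter [10] showed that a bounded MSE is then tied to *anytime reliability*, that is, exponential decay of the error probability with the age of a message. Tree codes [12] provide such reliability, and the attainable exponent without feedback is limited by the sphere-packing bound [13].

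These results concern whether the MSE is finite, and their conditions are met at large $P$. Sahai and Mitter [11] also approach the rate distortion function of an unstable source, but with a large decoding delay. In Problem 1 the decoding delay is zero, and the question is the size of the excess over the NRDF bound. We know of no earlier determination of this excess for unstable sources without feedback.

### 1.3. Contributions

For the scalar source (1.1) and sufficiently large $P$, we prove the following. All constants depend only on $\alpha$ and $\bar\alpha$.

**(R1)** If $n\ge P^{1/4}$, every code without feedback exceeds the NRDF bound by a factor of at least $1+cP^{-1/4}$.

**(R2)** For every $n$, some deterministic code without feedback is within a factor $1+CP^{-1/4}$ of the bound.

**(R3)** If $\min\{n,d\}\ge C_0\log P$, the relative excess has exact order $(m/P)^{1/3}$, where $m=\min\{n,d,P^{1/4}\}$. In particular, feedback that arrives more than $P^{1/4}$ samples late does not improve the order.

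The exponent can be anticipated by the following heuristic. An encoder that predicts from a quantized past, with step $\Delta$, wastes a fraction of order $\Delta^2$ of its power. Separating adjacent cells by gaps of width $w$ wastes $w/\Delta$. A parity check every $T$ samples wastes $1/T$. Between checks, a confusion of two cells grows exponentially in $T$, which forces $w\approx\varepsilon\sqrt T$. The three losses balance at $\varepsilon^{1/2}\approx P^{-1/4}$. Our main task is to show that no other design does better.

Section 2 fixes notation. Section 3 describes codes that operate near the NRDF bound, and Section 4 gives the isoperimetric inequality. Section 5 contains the main theorem, the proof of the lower bound, and the codes. Section 6 concludes. The longer proofs are in the appendices.

## 2. Notation

We write $x^t=(x_1,\dots,x_t)$, which is empty for $t\le0$. Logarithms are natural. The standard Gaussian measure on $\mathbb R^N$ is $\gamma$, the $t$-th coordinate vector is $u_t$, and $\mathbb D(\cdot\|\cdot)$ is relative entropy. We put $A_{t,j}=a_ta_{t-1}\cdots a_{j+1}$ and $A_{t,t}=1$. The letters $c,C$ denote positive constants that depend at most on $\alpha,\bar\alpha$ and may change from line to line. Throughout, $\varepsilon$ is sufficiently small in terms of $\alpha,\bar\alpha$.

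## 3. Codes Operating near the NRDF Bound

In this section, we define the benchmark and express the distance of a code from it as a relative entropy.

Let $D^{na}_n(P)$ be the infimum of the average MSE over causal reproduction distributions $\otimes_tQ_t(dy_t|y^{t-1},x^t)$ with $I(X^n;Y^n)\le\frac n2\log(1+P)$. This is the inverse of the NRDF, evaluated at capacity.

**Lemma 3.1.** *(The benchmark)* For every $n$,
$$\varepsilon^2\le D_n^{na}(P)\le D_{n,1}(P)\le \frac{\varepsilon^2}{1-\bar\alpha^2\varepsilon^2}.$$

*Proof.* The covariance of $X^n$ has determinant one. By Shannon's lower bound, an average MSE of $D$ therefore requires $I(X^n;Y^n)\ge\frac n2\log(1/D)$. This gives the first inequality. The second is data processing together with the fact that feedback does not increase the capacity of (1.2). For the third, the innovation encoder of [2, 3] with equal powers has errors $\delta_t=\varepsilon^2(1+a_t^2\delta_{t-1})$, with $\delta_0=0$. ∎

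Thus $D_n^{na}(P)=\varepsilon^2(1+O(\varepsilon^2))$, and we need no exact formula for the NRDF. The next lemma is a quantitative form of the matching conditions in [7].

**Lemma 3.2.** *(The defect of a code)* Let $X\sim N(0,\Sigma)$ in $\mathbb R^N$, with $\det\Sigma=1$. Let $Z=f(X)+\varepsilon V$, where $V\sim\gamma$ is independent of $X$, and let $\zeta=(X-y(Z))/\varepsilon$. Suppose that the *defect*
$$J=\tfrac12(\mathbb E|Z|^2-N)+\tfrac12(\mathbb E|\zeta|^2-N)$$
is finite. Let $\mathbf P$ be the law of $(X,Z)$, and let $\mathbf Q$ be the law under which $Z$ and $\zeta$ are independent standard Gaussian vectors. Then $J=\mathbb D(\mathbf P\|\mathbf Q)\ge0$. Moreover, every measurable $g:\mathbb R^N\to[0,1]$ satisfies
$$\int g\,d\gamma\le 2\,\mathbb E g(Z)+7J. \tag{3.1}$$

*Proof.* The density $\Lambda=d\mathbf P/d\mathbf Q$ is given by
$$2\log\Lambda=|Z|^2-X^{\mathsf T}\Sigma^{-1}X+|\zeta|^2-|V|^2. \tag{3.2}$$
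Taking expectations proves the identity.

Let $h(\lambda)=\lambda\log\lambda-\lambda+1\ge0$, so that $J=\mathbb E_{\mathbf Q}h(\Lambda)$. Since $h\ge1/7$ on $[0,1/2]$, we have $1\le2\Lambda+7h(\Lambda)$. Multiply by $g(Z)$ and integrate with respect to $\mathbf Q$. ∎

A small defect forces the channel output to reproduce the magnitude of the source sample.

**Lemma 3.3.** *(Matching of magnitudes)* In Lemma 3.2 with $N=1$,
$$\mathbb E\min\{1,(X^2-Z^2)^2\}\le C(J+\varepsilon).$$

*Proof.* See Appendix A. ∎

## 4. An Isoperimetric Inequality for Causal Decoders

Lemma 3.3 suggests that the increments $\omega_t=y_t-a_ty_{t-1}$ of a good decoder satisfy $|\omega_t|\approx|z_t|$. In this section, we show that any such decoder maps many pairs of nearby channel outputs to exponentially distant estimates. The signs of the increments may be arbitrary causal functions.

**Theorem 4.1.** *(Causal isoperimetric inequality)* There are constants $\kappa,c>0$, $b>1$ and $r\in\mathbb N$, depending only on $\alpha$, with the following property. Let $w>0$, and let $L\ge1$ and $N\ge2rL$ be integers such that $\Delta:=2^Lw\le1$. Let $\omega_t:\mathbb R^t\to\mathbb R$ be measurable functions with
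$$\sum_{t=1}^N\int\big(\omega_t(z^t)^2-z_t^2\big)^2d\gamma\le\kappa N\Delta^2. \tag{4.1}$$
Put $y_0=0$ and $y_t=a_ty_{t-1}+\omega_t$. Call $\{z,z+wu_t\}$ a *split pair* if
$$|y_N(z+wu_t)-y_N(z)|\ge \tfrac12\Delta b^N .$$
Then every measurable set $B\subset\mathbb R^N$ that meets all split pairs satisfies
$$\gamma(B)\ge c\min\{1,\ Nw/\Delta\}. \tag{4.2}$$

*Proof.* See Appendix B. ∎

**Remark 1.** *(Relations to existing results)* The essential feature of (4.2) is the factor $N$. One coordinate direction contributes $w/\Delta$, and the theorem says that the contributions of the $N$ directions add. For general partitions of a high-dimensional space they need not. For example, the spherical cubes of Kindler, O'Donnell, Rao and Wigderson [14] tile $\mathbb R^N$ by integer translations with surface area only $O(\sqrt N)$. Our proof uses causality to prevent different directions from sharing the same boundary.

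## 5. Excess Distortion of Time-Varying Unstable Gauss–Markov Processes

We now state the main result.

**Theorem 5.1.** *(Exact order of the excess distortion)* In Problem 1 there are constants $c,C,C_0,P_0>0$, depending only on $\alpha,\bar\alpha$, such that the following holds. If $P\ge P_0$ and $\min\{n,d\}\ge C_0\log P$, then
$$c\Big(\frac mP\Big)^{1/3}\le\frac{D_{n,d}(P)}{D_n^{na}(P)}-1\le C\Big(\frac mP\Big)^{1/3},\qquad m=\min\{n,d,P^{1/4}\}. \tag{5.1}$$
In particular, without feedback and for $n\ge P^{1/4}$, the relative excess is of order $P^{-1/4}$. The upper bound is attained by deterministic codes.

Since $\varepsilon^2=o((m/P)^{1/3})$, Lemma 3.1 allows us to prove (5.1) with $\varepsilon^2$ in place of $D_n^{na}(P)$. The two inequalities are proved in Sections 5.1 and 5.2.

**Example 1.** Let $a_t\equiv a$ with $|a|>1$, and let the horizon be long. With $d=1$, the innovation encoder has steady-state MSE
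$$\frac1{1+P-a^2}=P^{-1}+O(P^{-2}).$$
Without feedback, the optimal MSE is $P^{-1}+\Theta(P^{-5/4})$.

### 5.1. Universal Lower Bound

For any code, put $\zeta_t=(X_t-Y_t)/\varepsilon$ and
$$J_t=\tfrac12(\mathbb EZ_t^2-1)+\tfrac12(\mathbb E\zeta_t^2-1).$$
We may assume that these quantities are finite. Given $(\Theta,X^{t-1},Z^{t-1})$, the maps $W_t\mapsto U_t$ and $Z_t\mapsto Y_t-a_tX_{t-1}$ form a code for one standard Gaussian sample. Applying Lemmas 3.2 and 3.3 conditionally and averaging gives
$$J_t\ge0,\qquad \mathbb E\min\{1,(W_t^2-Z_t^2)^2\}\le C(J_t+\varepsilon). \tag{5.2}$$

**Theorem 5.2.** *(Universal lower bound on the defect)* There is a constant $C_1$ such that the following holds whenever $C_1\log(1/\varepsilon)\le N\le\varepsilon^{-1/2}$. Every deterministic code of horizon $N$ without feedback, whether or not it obeys the power constraint, satisfies
$$J:=\sum_{t=1}^NJ_t\ge cN(N\varepsilon^2)^{1/3}.$$

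*Proof.* Take $\kappa,b,r$ from Theorem 4.1. Put $w=\varepsilon\sqrt{N\log b}$, and choose $L$ so that $\Delta=2^Lw$ lies in $[w^{1/3},2w^{1/3})$. For $C_1$ large and $\varepsilon$ small,
$$w\ge\varepsilon,\qquad \Delta\le1,\qquad 2\le 2rL\le N,\qquad Nw^{2/3}\le(\log b)^{1/3}.$$
Suppose that $J\le c_1Nw^{2/3}$, with a small constant $c_1$ to be chosen. Then $J\le1$ and $\sum_t\mathbb E\zeta_t^2\le4N$. Since $\varepsilon=o(w^{2/3})$,
$$J':=J+N\varepsilon\le2c_1Nw^{2/3}. \tag{5.3}$$
We shall construct a set of Gaussian measure at most $CJ'$ to which Theorem 4.1 applies.

*Step 1: the decoder matches magnitudes.* Let $y_0=0$, $\omega_t=y_t-a_ty_{t-1}$ and $\nu_t=\omega_t^2-z_t^2$. With $\zeta_0=0$, we have
$$\omega_t(Z^t)-W_t=-\varepsilon(\zeta_t-a_t\zeta_{t-1}).$$
Hence $\sum_t\mathbb E|\omega_t^2-W_t^2|\le CN\varepsilon$. Combining this with (5.2) gives
$$\sum_t\mathbb E\min\{1,\nu_t(Z^t)^2\}\le CJ'. \tag{5.4}$$

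*Step 2: a stopped decoder.* Let $\lambda_t$ be the density of $Z^t$ with respect to the standard Gaussian measure on $\mathbb R^t$. Define
$$B_1=\{z:|\nu_t|>1\text{ for some }t\},\qquad B_2=\{z:\lambda_t<1/4\text{ for some }t\}.$$
Lemma 3.2 applies to the whole block, with defect $J$. By (5.4) and (3.1), $\gamma(B_1)\le CJ'$. Partitioning $B_2$ according to the first $t$ with $\lambda_t<1/4$ gives $\mathbb P(Z^N\in B_2)\le\gamma(B_2)/4$. Then (3.1) yields $\gamma(B_2)\le14J$.

Let $\tau$ be the first time at which $|\nu_t|>1$ or $\lambda_t<1/4$. Set $\tilde\omega_t=\omega_t$ for $t<\tau$, and $\tilde\omega_t=z_t$ otherwise. These functions are causal, and the decoder $\tilde y$ that they generate agrees with $y$ outside $B_1\cup B_2$. Moreover,
$$\sum_t\int(\tilde\omega_t^2-z_t^2)^2d\gamma\le4\sum_t\mathbb E\min\{1,\nu_t(Z^t)^2\}\le CJ'.$$
By (5.3), the stopped decoder satisfies (4.1) if $c_1$ is small.

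*Step 3: the true decoder has few split pairs.* This is a two-point argument in the spirit of Ziv [15]. Let $\Gamma=\Delta b^N/2$, and let $B_3$ be the set of $z$ such that $|y_N(z+wu_t)-y_N(z)|\ge\Gamma$ for some $t$. By Markov's inequality,
$$p_0:=\mathbb P\big(|X_N-y_N(Z^N)|\ge\Gamma/2\big)\le\frac{64N\varepsilon^2}{\Delta^2b^{2N}}\le b^{-2N}.$$
Because there is no feedback, shifting $V_t$ by $w/\varepsilon$ changes the channel output to exactly $Z^N+wu_t$. The likelihood ratio of this shift has second moment $e^{w^2/\varepsilon^2}=b^N$. By the Cauchy–Schwarz inequality,
$$\mathbb P\big(|X_N-y_N(Z^N+wu_t)|\ge\Gamma/2\big)\le(p_0b^N)^{1/2}\le b^{-N/2}.$$
If $Z^N\in B_3$, one of these $N+1$ events occurs. Thus $\mathbb P(Z^N\in B_3)\le2Nb^{-N/2}\le N\varepsilon$ when $C_1$ is large. By (3.1), $\gamma(B_3)\le7J'$.

*Step 4: conclusion.* A split pair of $\tilde y$ that avoids $B_1\cup B_2$ is a split pair of $y$, so it meets $B_3$. Theorem 4.1 therefore gives
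$$CJ'\ge\gamma(B_1\cup B_2\cup B_3)\ge c\min\{1,Nw/\Delta\}\ge cNw^{2/3},$$
with constants independent of $c_1$. This contradicts (5.3) for small $c_1$. ∎

*Proof of the lower bound in Theorem 5.1.* Let $N=\lfloor m\rfloor$. For $C_0$ and $P_0$ large, $N$ is in the range of Theorem 5.2.

Consider the times $s+1,\dots,s+N$, and condition on $(\Theta,X^s,Z^s)$. Since $N\le d$, the encoder sees none of this block's outputs during the block. After subtracting the known quantity $A_{t,s}X_s$ from $X_t$ and $Y_t$, we obtain a code as in Theorem 5.2.

There are $\lfloor n/N\rfloor\ge n/(2N)$ disjoint blocks, and $J_t\ge0$ at the remaining times. A code that obeys the power constraint and has average MSE $D$ thus satisfies
$$\frac n2\Big(\frac D{\varepsilon^2}-1\Big)\ge\sum_{t=1}^nJ_t\ge\frac n2\,c\,(N\varepsilon^2)^{1/3}.$$
This is the required bound. ∎

### 5.2. Realization of (5.1)

We use two codes. Both write a prediction error as
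$$E_t=\Delta I_t+R_t,\qquad I_t\in\mathbb Z,\quad R_t\in[-\Delta/2,\Delta/2), \tag{5.5}$$
and transmit the remainder uncoded on top of a discrete symbol. Sending a quantizer index together with its analog remainder is a familiar device; see [16, 17].

**Code A** *(short horizon or timely feedback).* Let $m=\min\{n,d\}\le P^{1/4}$. Take $w=\varepsilon\sqrt{Km}$ and $\Delta=w^{1/3}$, where $K$ is a large constant. Let $\hat I_t$ be the integer nearest to $Z_t/(\Delta+w)$. The encoder and decoder are
$$E_t=X_t-\sum_{j\le t-d}A_{t,j}\Delta\hat I_j-\sum_{t-d<j<t}A_{t,j}\Delta I_j,\qquad U_t=(\Delta+w)I_t+R_t,$$
$$Y_t=\sum_{j\le t}A_{t,j}\Delta\hat I_j+Z_t-(\Delta+w)\hat I_t .$$
All sums are over $j\ge1$.

**Code B** *(no feedback, any horizon).* Take
$$T=\lceil\varepsilon^{-1/2}\rceil,\qquad w=\varepsilon\sqrt{KT},\qquad \Delta=Tw.$$
The prediction error is
$$E_t=X_t-\sum_{j<t}A_{t,j}\Delta I_j=W_t+a_tR_{t-1},\qquad R_0=0.$$

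Multiples of $T$ are called *check times*, and the other times are *ordinary*. Put $g_t=\Delta+w$ at ordinary times and $g_t=2\Delta$ at check times. A symbol $s\in\mathbb Z$ has the cell $\mathcal C_t(s)=g_ts+[-\Delta/2,\Delta/2]$. The encoder sends
$$U_t=g_ts_t+R_t .$$
At ordinary times, $s_t=I_t$. At check times, $s_t=\langle I_t,M_t\rangle$ also carries a positive integer $M_t$, where
$$\langle I,2^j+i\rangle=2^j\big(2(2^jI+i)+1\big),\qquad j\ge0,\quad 0\le i<2^j .$$
This map is injective, and
$$|I|\le|\langle I,M\rangle|\le2M^2(|I|+1). \tag{5.6}$$

The encoder and decoder share a table of bits $H(\sigma,M)$, indexed by finite integer sequences $\sigma$ and positive integers $M$. A sequence $\sigma^t$ is *admissible* if, at every check time $\tau\le t$, it has $\sigma_\tau=\langle I,M\rangle$ for some $I,M$ with $H(\sigma^{\tau-1},M)=1$.

A *rival* at time $t$ is an admissible sequence $\sigma^t\ne s^t$. Its *age* $k(\sigma^t)$ is $t+1$ minus the first index at which it differs from $s^t$. Its *energy* and *weight* are
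$$\mathcal E(\sigma^t)=w^{-2}\sum_{j\le t}\operatorname{dist}\big(U_j,\mathcal C_j(\sigma_j)\big)^2,\qquad \psi(\sigma^t)=e^{k(\sigma^t)/T-\mathcal E(\sigma^t)}.$$
At a check time $\tau$, the encoder takes $M_\tau$ to be the least $M$ such that
$$H(s^{\tau-1},M)=1,\qquad e^{1/T}\sum_{\text{rivals }\sigma^{\tau-1}}\psi(\sigma^{\tau-1})H(\sigma^{\tau-1},M)\le\tfrac12 . \tag{5.7}$$

At time $t$, the decoder finds an admissible $\hat s^t$ that minimizes $\sum_{j\le t}\operatorname{dist}(Z_j,\mathcal C_j(\hat s_j))^2$. The minimum exists because each sublevel set is finite. The decoder reads the indices $\hat I_j$ from $\hat s^t$ and outputs
$$Y_t=\sum_{j\le t}A_{t,j}\Delta\hat I_j+Z_t-g_t\hat s_t .$$

Rule (5.7) is a potential-function argument of the Erdős–Selfridge type [18]. It makes the squared distance to a rival grow with its age, as in a tree code [12]. It does so only around the signal actually sent, which keeps the expected cost of each check bounded.

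**Theorem 5.3.** *(Performance of the codes)* For a sufficiently large constant $K$, the bounds
$$\frac1n\sum_t\mathbb EZ_t^2\le1+\rho,\qquad\frac1n\sum_t\mathbb E(X_t-Y_t)^2\le\varepsilon^2(1+\rho)$$
hold in each of the following cases.

**(1)** Code A with $m\ge\log(1/\varepsilon)$, and $\rho=C(m\varepsilon^2)^{1/3}$.

**(2)** Code B with any $n$ and a suitable fixed table $H$, and $\rho=C\varepsilon^{1/2}$.

*Proof.* See Appendix C. ∎

*Proof of the upper bound in Theorem 5.1.* Use Code A if $\min\{n,d\}\le P^{1/4}/2$, and Code B otherwise. Design the code for the noise level $\varepsilon'=\varepsilon\sqrt{1+2\rho(\varepsilon)}$. Multiply its inputs by $\varepsilon/\varepsilon'$, and multiply the channel outputs by $\varepsilon'/\varepsilon$ before using them. Since $\rho(\varepsilon')\le2\rho(\varepsilon)$, the power constraint (1.2) holds. The MSE is at most $\varepsilon^2(1+2\rho(\varepsilon))^2$. ∎

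**Remark 2.** *(The role of instability)* The hypothesis $\alpha>1$ cannot simply be dropped. If $\sup_t|a_t|<1$, run Code A with $d=\infty$ and $w=\varepsilon\sqrt{K\log(1/\varepsilon)}$. The coefficients in (C.1) below are then summable, and the same proof gives a relative excess of $o(P^{-1/4})$, uniformly in $n$.

## 6. Conclusions and Future Directions

For the unstable scalar sources (1.1), the NRDF bound remains correct to first order at high signal-to-noise ratio when feedback is removed. Over long horizons, the unavoidable relative loss has order $P^{-1/4}$. Feedback reduces this order only when its delay is $o(P^{1/4})$.

We have not determined the constant in the fourth-root law, and we make no claim about the computational cost of Code B. The multidimensional problem also remains open. Our lower bound uses the fact that $|\omega|=|z|$ determines a real number up to sign, whereas a vector decoder may also rotate its increments.

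## Appendix A. Proof of Lemma 3.3

We may assume $J\le1$. With $U=f(X)$ and $Y=y(Z)$, the second moments of $U$, $Z$ and $\zeta$ are then at most $4$. In particular,
$$\mathbb E|X^2-Y^2|\le C\varepsilon. \tag{A.1}$$

Let $\chi$ and $\chi_0$ be the truncations to $[-1,1]$ of $Z^2-Y^2$ and $U^2-X^2$, respectively. Using $\min\{2,x^2\}\le2|x|$, we obtain
$$|\chi-\chi_0|\le\varepsilon\big(2|U||V|+V^2+2(|X|+1)|\zeta|\big).$$
Since $\chi_0$ is independent of $V$, the Cauchy–Schwarz inequality gives $|\mathbb E\chi(V^2-1)|\le C\varepsilon$.

The variable $\chi$ is a function of $Z$, so $\mathbb E_{\mathbf Q}\chi(\zeta^2-1)=0$. By (A.1) and (3.2),
$$\begin{aligned}\mathbb E\chi^2\le\mathbb E\chi(Z^2-Y^2)&\le2\,\mathbb E\chi\log\Lambda-\mathbb E\chi(\zeta^2-1)+C\varepsilon\\&=2\,\mathbb E_{\mathbf Q}\chi h(\Lambda)+\mathbb E_{\mathbf Q}\big[\chi(3-\zeta^2)(\Lambda-1)\big]+C\varepsilon .\end{aligned}$$
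The first term is at most $2J$. For the second, apply Young's inequality
$$g(\Lambda-1)\le h(\Lambda)+e^g-1-g$$
with $g=\theta\chi(3-\zeta^2)$ and $0<\theta\le1/4$. Under $\mathbf Q$, the variable $\zeta$ is standard Gaussian and independent of $\chi$. Together with (3.1), this gives
$$\mathbb E_{\mathbf Q}(e^g-1-g)\le\mathbb E_{\mathbf Q}\,g^2e^{|g|}\le C\theta^2\,\mathbb E_{\mathbf Q}\chi^2\le C\theta^2(2\,\mathbb E\chi^2+7J).$$
Consequently,
$$\mathbb E\chi^2\le2J+J/\theta+C\theta(2\,\mathbb E\chi^2+7J)+C\varepsilon .$$
Taking $\theta$ to be a small absolute constant yields $\mathbb E\chi^2\le C(J+\varepsilon)$. Finally,
$$\min\{1,(X^2-Z^2)^2\}\le2\chi^2+2|X^2-Y^2|,$$
and (A.1) finishes the proof. ∎

## Appendix B. Proof of Theorem 4.1

We construct a random pair by causal bisection. We show that it is split with probability bounded below, and that neither of its points concentrates on a small set.

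Put
$$\beta=\sqrt\alpha,\qquad \mu=(\alpha+\beta)/2,\qquad b=\beta^{3/8},$$
and choose $r$ with $\beta^r\ge16$. Write $\nu_s=\omega_s^2-z_s^2$. In this appendix, constants depend only on $\alpha$.

**Step 1: the random pair.** Let $k_0=\lceil1/\Delta\rceil$, so that $1\le k_0\Delta\le2$. Choose independently

- $t$ uniform on $\{1,\dots,\lfloor N/2\rfloor\}$;
- standard Gaussian coordinates $z_s$ for $s\ne t$;
- $k$ uniform on $\{0,\dots,k_0-1\}$, $\ell$ uniform on $\{0,\dots,2^L-1\}$, and $v$ uniform on $[0,w)$.

Then $x_0=1+k\Delta+\ell w+v$ is uniform on $[1,1+k_0\Delta)$. Write $z[x]$ for the vector whose $t$-th coordinate is $x$ and whose other coordinates are the $z_s$.

Start with the interval $[x_0,x_0+\Delta]$. For $l=1,\dots,L$, bisect the current interval at time $t+lr$. Keep the half across whose endpoints $x\mapsto y_{t+lr}(z[x])$ changes more in absolute value, taking the left half in a tie. Denote the result by $[x_l,x_l+2^{-l}\Delta]$.

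Since $t+rL\le N$, all bisections are completed by time $N$. All the intervals lie in $[1,4]$. The final pair is
$$z^-=z[x_L],\qquad z^+=z^-+wu_t .$$

**Step 2: a sufficient condition for splitting.** Let $l(i)=\min\{L,\lfloor i/r\rfloor\}$. Let $\delta_i$ be the change of $y_{t+i}$ across the interval of level $l(i)$, and put
$$\Delta_i=\tfrac12\Delta\,\beta^i\,2^{-l(i)}.$$
By the choice of $r$,
$$2^{l(i)}\le\beta^{i/4},\qquad\Delta_i\ge\tfrac12\Delta\beta^{3i/4},\qquad\Delta_{i+r}\ge8\Delta_i . \tag{B.1}$$
For $0\le i<N-t$, write $s=t+i+1$ and $\varrho_i=\max\{|a_s\delta_i|,\alpha\Delta_i\}$. Consider the following conditions.

**(a)** $\big||\omega_t|-z_t\big|\le\Delta/4$ at both endpoints of the initial interval.

**(b$_i$)** $\big||\omega_s|-|z_s|\big|\le(\mu-\beta)\Delta_i/2$ at both endpoints of the interval of level $l(i)$.

**(c$_i$)** $\big|2|z_s|-\varrho_i\big|\ge\mu\Delta_i$.

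We claim that these conditions imply $|\delta_i|\ge\Delta_i$ for all $i\le N-t$. For $i=0$, this follows from (a).

Suppose that the claim holds for $i$. Then $\varrho_i=|a_s\delta_i|$. By (b$_i$), the change of $\omega_s$ across the interval is within $(\mu-\beta)\Delta_i$ of one of the numbers $0$ and $\pm2|z_s|$. By (c$_i$), the change of $y_s$ therefore has absolute value at least
$$\min\big\{\varrho_i,\ \big|\varrho_i-2|z_s|\big|\big\}-(\mu-\beta)\Delta_i\ge\beta\Delta_i .$$
A bisection at time $s$ retains at least half of this. Hence $|\delta_{i+1}|\ge\Delta_{i+1}$, which proves the claim.

Since $N-t\ge N/2$, (B.1) gives $|\delta_{N-t}|\ge\Delta b^N/2$. Thus, under these conditions, $\{z^-,z^+\}$ is split.

**Step 3: the probability of splitting.** Given $t$, the variable $z_s$ is independent of $x_0$ and of the earlier coordinates, and these determine $\varrho_i$. Condition (c$_i$) fails only if $2|z_s|$ falls in an interval of length $2\mu\Delta_i$ contained in $[(\alpha-\mu)\Delta_i,\infty)$. Its conditional probability of failure is thus at most $\pi(\Delta_i)$, where
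$$\pi(x)=\min\big\{\mu x,\ \mathbb P\big(2|G|\ge(\alpha-\mu)x\big)\big\},\qquad G\sim N(0,1).$$
We have $\sup_x\pi(x)<1$, and so $-\log(1-\pi(x))\le C\min\{x,1/x\}$. By the last inequality in (B.1), $\sum_i\min\{\Delta_i,1/\Delta_i\}\le Cr$. Therefore
$$\mathbb P\big(\text{all (c}_i)\text{ hold}\big)\ge\prod_i\big(1-\pi(\Delta_i)\big)\ge c_0>0. \tag{B.2}$$

An endpoint of level $l$ is one of the $2^l+1$ points $z[x_0+j2^{-l}\Delta]$. Given $t$, each of these has density at most $C$ with respect to $\gamma$. Thus the endpoint has density at most $C2^l$.

Fix $\theta>0$. Since $|\nu_s|\ge|z_s|\,\big||\omega_s|-|z_s|\big|$, a failure of (b$_i$) implies that either $|z_s|<\theta\beta^{-i/4}$, or $|\nu_s|\ge c\theta\Delta\beta^{i/2}$ at an endpoint. By Markov's inequality and (B.1),
$$\mathbb P\big(\text{(b}_i)\text{ fails}\mid t\big)\le\theta\beta^{-i/4}+\frac{C\beta^{-3i/4}}{\theta^2\Delta^2}\int\nu_{t+i+1}^2\,d\gamma .$$
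By (4.1), the average of the integral over $t$ is at most $3\kappa\Delta^2$, with terms beyond time $N$ omitted. Similarly, a failure of (a) implies $|\nu_t|>\Delta/4$ at an initial endpoint, which has probability at most $C\kappa$.

Summing over $i$, the probability that (a) or some (b$_i$) fails is at most $C(\theta+\kappa/\theta^2+\kappa)$. Choose $\theta$, and then $\kappa$, to make this at most $c_0/2$. With (B.2), we obtain
$$\mathbb P\big(\{z^-,z^+\}\text{ is split}\big)\ge c_0/2. \tag{B.3}$$

**Step 4: different directions overlap little.** Now condition on $\ell$. Each $x$ in the interval $\mathcal I=[1+\ell w,\ 1+\ell w+k_0\Delta)$ has a unique representation
$$x=1+\ell w+k\Delta+jw+v,\qquad 0\le k<k_0,\quad0\le j<2^L,\quad0\le v<w,$$
with integers $k$ and $j$. Hence $x-jw$ is the only starting point from which the bisection can end at $x_L=x$.

Let $S_{t,l}$ be the set of $z$ with $z_t\in\mathcal I$ for which the bisection in direction $t$, run from the starting point associated with $z_t$, satisfies $z_t\in[x_l,x_l+2^{-l}\Delta)$. These sets have three properties.

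1. $S_{t,L}\subset S_{t,l}$ for $l\le L$.
2. By causality, membership in $S_{t,l}$ depends only on $z^{t+lr}$.
3. Every line parallel to $u_t$ meets $S_{t,l}$ in Lebesgue measure $k_0\Delta2^{-l}$. Indeed, for each $(k,v)$, exactly $2^{L-l}$ values of $j$ qualify. In particular, $\gamma(S_{t,l}\mid z^{t-1})\le2^{-l}$.

For $t<t'$, take $l=\min\{L,\lfloor(t'-t-1)/r\rfloor\}$. Then $S_{t,l}$ is determined by $z^{t'-1}$, so
$$\gamma(S_{t,L}\cap S_{t',L})\le2^{-l}\,2^{-L}. \tag{B.4}$$

Given $t$, $\ell$ and the other coordinates, $x_L$ is uniform on the corresponding section of $S_{t,L}$. Thus, given $t$ and $\ell$, the density of $z^-$ with respect to $\gamma$ is at most $C2^L\mathbf 1_{S_{t,L}}$.

Let $f^-$ be the density of $z^-$ given only $\ell$. Averaging over $t$ and summing (B.4) over pairs of times gives
$$\int(f^-)^2d\gamma\le\frac C{N^2}\Big(N2^L+N\big(r2^{L+1}+N\big)\Big)\le C\Big(1+\frac{2^L}N\Big).$$
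The translated sets $S_{t,l}+wu_t$ have the same three properties. Hence the density of $z^+$ obeys the same bound.

**Step 5: conclusion.** Suppose that $B$ meets every split pair. Apply the Cauchy–Schwarz inequality for each $\ell$, average over $\ell$, and use (B.3). This gives
$$\frac{c_0}2\le\mathbb P(z^-\in B)+\mathbb P(z^+\in B)\le C\,\gamma(B)^{1/2}\Big(1+\frac{2^L}N\Big)^{1/2}.$$
Since $2^L=\Delta/w$, this is (4.2). ∎

## Appendix C. Proof of Theorem 5.3

**(1)** Put $\eta_t=\Delta(\hat I_t-I_t)$, with $\eta_t=0$ for $t\le0$, and put $R_0=0$. Substitution in the definition of Code A gives
$$\begin{aligned}E_t&=W_t+a_tR_{t-1}-A_{t,t-d}\,\eta_{t-d},\\ Y_t-X_t&=\varepsilon V_t+\sum_{t-d<j<t}A_{t,j}\eta_j-\frac w\Delta\eta_t .\end{aligned} \tag{C.1}$$
The last term of $E_t$ is absent when $t\le d$.

We have $|\eta_j|\le\Delta+\varepsilon|V_j|$, and $\eta_j=0$ unless $|V_j|\ge\sqrt{Km}/2$. Hence $\|\eta_j\|_{L^2}\le Ce^{-Km/32}$. In each line of (C.1), the terms containing $\eta$ have total $L^2$ norm at most
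$$Cm\bar\alpha^me^{-Km/32}\le\varepsilon^3,$$
provided that $K$ is large and $m\ge\log(1/\varepsilon)$. The MSE is therefore at most $(\varepsilon+\varepsilon^3)^2$.

For the power, note that $U_t=(1+w/\Delta)E_t-(w/\Delta)R_t$ and that $W_t$ is independent of $R_{t-1}$. It follows that
$$\mathbb EZ_t^2\le1+C(\Delta^2+w/\Delta+\varepsilon^2). \tag{C.2}$$
Since $\Delta^2=w/\Delta=(Km\varepsilon^2)^{1/3}$, this proves (1).

**(2)** We first draw the table at random, independently of source and noise. Its entries are independent, with $\mathbb P(H(\sigma,M)=1)=M^{-1/2}$.

*Weight of the rivals.* Let $\Psi_t$ be the total weight of the rivals at time $t$, with $\Psi_0=0$. Put
$$q_t=\sum_{s\ne s_t}\exp\big(-\operatorname{dist}(U_t,\mathcal C_t(s))^2/w^2\big).$$
At ordinary times, $q_t\le2\sum_{j\ge1}e^{-j^2}<1$. At check times, $q_t\le2\sum_{j\ge1}e^{-j^2T^2}\le3e^{-T^2}$.

We show by induction that, almost surely, $M_\tau$ is finite and $\Psi_\tau\le1$ at every check time $\tau$. At an ordinary time,
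$$\Psi_t=e^{1/T}\big((1+q_t)\Psi_{t-1}+q_t\big).$$
Thus $\Psi_{\tau-T}\le1$ implies
$$e^{1/T}(1+\Psi_{\tau-1})\le F_\tau:=2e\prod_{\tau-T<t<\tau}(1+q_t)\le e\,2^T .$$

Condition on the source and on the table entries belonging to earlier check times. The left side of the inequality in (5.7) has mean at most $F_\tau M^{-1/2}$, and it is independent of $H(s^{\tau-1},M)$. By Markov's inequality, each $M\ge16F_\tau^2$ satisfies (5.7) with probability at least $M^{-1/2}/2$. These events are independent for different $M$. Hence the conditional probability satisfies
$$\mathbb P(M_\tau>x)\le\exp(4F_\tau+1-\sqrt x). \tag{C.3}$$
In particular, $M_\tau$ is finite.

The rivals at time $\tau$ that end in $s_\tau$ have total weight at most $1/2$, by (5.7). The others have total weight at most $F_\tau q_\tau\le1/2$. This completes the induction.

Every rival has energy at least $1$. If its age $k$ exceeds $T$, its prefix at the last check time is a rival of age at least $k-T$ and weight at most $1$. Therefore every rival, at every time, satisfies
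$$\mathcal E\ge\max\{1,\ k/T-1\}\ge\tfrac13(1+k/T). \tag{C.4}$$

*Power.* Given $W^{t-1}$, the remainder $R_t$ is a unit-variance Gaussian variable reduced modulo $\Delta$. Its density is therefore at most $2/\Delta$. As $R_t$ varies, its distances to the successive cells on either side sweep disjoint intervals. At ordinary times, this gives
$$\mathbb E[q_t\mid W^{t-1}]\le\frac4\Delta\int_0^\infty e^{-x^2/w^2}dx\le\frac4T .$$
Since $(1+q_t)^{16}\le1+2^{16}q_t$, successive conditioning yields $\mathbb EF_\tau^{16}\le C$. By (C.3), $\mathbb EM_\tau^8\le C$.

By (5.6), $|U_\tau|\le CM_\tau^2(1+|W_\tau|)$, so $\mathbb EU_\tau^2\le C$. At ordinary times, (C.2) holds by the same calculation as for Code A. At most a fraction $1/T$ of the times are check times, and $w/\Delta=1/T$. Hence
$$\frac1n\sum_t\mathbb EZ_t^2\le1+C(\Delta^2+1/T)\le1+C\varepsilon^{1/2}. \tag{C.5}$$
Fix a table for which (C.5) holds and every $M_\tau$ is almost surely finite. The code is now deterministic, and (C.4) still holds.

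*Distortion.* If $\hat s^t=s^t$, then $Y_t-X_t=\varepsilon V_t$. Otherwise $\hat s^t$ is a rival of some age $k$. Let $\sum'$ denote summation over $t-k<j\le t$. The true sequence is admissible, so
$$\sum\nolimits'\operatorname{dist}\big(Z_j,\mathcal C_j(\hat s_j)\big)^2\le\varepsilon^2\sum\nolimits'V_j^2. \tag{C.6}$$
The triangle inequality gives $w^2\mathcal E(\hat s^t)\le4\varepsilon^2\sum'V_j^2$. By (C.4), the event
$$G_k=\Big\{\sum\nolimits'V_j^2\ge K(T+k)/12\Big\}$$
must then occur. Chernoff's bound gives
$$\mathbb P(G_k)\le2^{k/2}e^{-K(T+k)/48}.$$

To bound the size of the error, use $\Delta|I_j|\le g_j|s_j|\le|U_j|+1$. By (5.6) and (C.6), we also have
$$\Delta|\hat I_j|\le g_j|\hat s_j|\le|Z_j|+1+\varepsilon\sum\nolimits'|V_i|,\qquad t-k<j\le t.$$
Since $X_t=\sum_{j\le t}A_{t,j}\Delta I_j+R_t$, it follows that
$$|Y_t-X_t|\le Ck\bar\alpha^k\sum\nolimits'(1+|U_j|+|V_j|).$$

The inputs are independent of the noise. Errors of age $k$ therefore contribute at most
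$$Ck^3\bar\alpha^{2k}\,\mathbb P(G_k)^{1/2}\sum\nolimits'(1+\mathbb EU_j^2)\le Ce^{-T}2^{-k}\sum\nolimits'(1+\mathbb EU_j^2)$$
to $\mathbb E(Y_t-X_t)^2$, when $K$ is large in terms of $\bar\alpha$. Sum over $k$, average over $t$, and use (C.5). The average MSE is at most
$$\varepsilon^2+Ce^{-T}\le\varepsilon^2(1+\varepsilon^{1/2}).$$
This proves (2). ∎
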